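# HOW MUCH CAN A PREDICTION ORACLE HELP? SHARP PROPHET INEQUALITIES FOR THE SAMPLING BUDGET IN STREAMING FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the streaming federated learning framework SFedPO, a client replaces a prescribed average fraction of its buffer at each step, called the sampling budget. It uses a prediction oracle to steer the buffer toward a target mixture of $M$ latent states. We call the largest budget compatible with the target the *refresh capacity*, and we determine how much any oracle can raise it when the states are i.i.d. and the mixture is measured as a long-run average. A client that knows the entire future has at most $1/\xi_{M-1}$ times the capacity of the best causal client that knows the state distribution. Here $\xi_n$ is the smallest zero of the $n$-th Laguerre polynomial. This constant is optimal for every $M\ge2$. We also prove a sharp bound that does not depend on $M$: as the causal capacity $C$ tends to zero, the worst-case ratio has leading term $0.2816\ldots\times\log(1/C)$. The constant is explicit in the first zero of the Bessel function $J_0$. Both results rest on an exactly solvable cascade of M/G/1 queues.

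## 1 Introduction

In streaming Federated Learning (FL), clients train on finite buffers fed by changing data sources (Marfoq et al., 2023). SFedPO (Anonymous, n.d.) describes each source by a latent state and assigns an admission ratio to every state. The ratios must average to a given sampling budget, and they are chosen using an oracle for the state distribution.

The convergence bound of SFedPO contains a residual that does not vanish with training. Part of it comes from a real conflict. A buffer can emphasize a rare state only by holding its data for a long time, while the budget forces the buffer to turn over.

There are two ways to ease this conflict. The admission rule can look at what the buffer holds, and the oracle can predict individual arrivals rather than their frequencies. This leads to our question: *how much larger a budget can the strongest possible oracle sustain without biasing the objective?*

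We answer it for i.i.d. states, the case treated in the convergence proof of SFedPO. Let $C_{\rm on}$ and $C_{\rm off}$ be the largest budgets at which a causal and a clairvoyant policy, respectively, can match the target mixture on average. Our contributions are as follows.

- **The exact value of foresight with $M$ states.** We prove that $\sup C_{\rm off}/C_{\rm on}=1/\xi_{M-1}$. This equals $1$ for two states and $1+1/\sqrt2$ for three, and it grows linearly in $M$.
- **A sharp bound for arbitrarily many states.** We prove that $C_{\rm off}\le(0.2816\ldots+o(1))\,C_{\rm on}\log(1/C_{\rm on})$ as $C_{\rm on}\to0$, and that the constant cannot be lowered.
- **Consequences for training.** For a single client running SGD with a small constant step, exceeding the capacity forces a floor on the average squared gradient of an explicit convex problem. The best state-wise rule of the SFedPO type can fall short of $C_{\rm on}$ by an unbounded factor, even with two states.

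## 2 Related Works

We group earlier work into three lines.

**Buffer Management in Streaming FL.** Marfoq et al. (2023) analyze weighted training on client memories. Wang et al. (2023) design cache updates that follow a long-term distribution. SFedPO optimizes state-wise ratios and bounds the effect of errors in the predicted distribution, but gives no lower bound. Zhao & Liang (2026) control admission and retention under sampling costs. Their clients have fixed distributions, and their benchmark is an oracle that pays no sampling cost. Dorn et al. (2026) prove minimax bounds for client-specific windows under drift. To our knowledge, the gap between causal and clairvoyant sampling budgets has not been bounded before.

**Prophet Inequalities.** Comparing an online player with one who knows the future goes back to Krengel & Sucheston (1977) and, for i.i.d. inputs, to Hill & Kertz (1982). The closest variants are the stationary problem of Kessel et al. (2021) and prophet inequalities over time (Abels et al., 2025). They compare collected values and obtain constant ratios. We compare replacement rates at a fixed occupation measure, and no constant ratio exists.

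**Accept–Reject Chains and Distributional Recursions.** A causal buffer is closely related to an independence sampler (Hastings, 1970) that need not be reversible (Bierkens, 2016). Our formula for $C_{\rm on}$ is an instance of the occupation-measure linear program (Manne, 1960), and we do not claim it as new. Finding an optimal ratio as the point where a max-type distributional recursion explodes is a method surveyed by Aldous & Bandyopadhyay (2005). Our contribution is the reduction of the clairvoyant problem to iterated queues, its solution, and the matching constructions.

## 3 Problem Formulation

### 3.1 Modeling the Buffer

Fix one client. Its states $m_1,m_2,\ldots$ are i.i.d. with a distribution $\pi$ of full support on $\{1,\ldots,M\}$. The buffer composition $z_t$ is a probability vector that evolves as in SFedPO:
$$z_t=(1-a_t)z_{t-1}+a_t\mathbf e_{m_t},\qquad a_t\in[0,1],\tag{1}$$
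where $\mathbf e_m$ is the $m$-th unit vector. The objective is $F=\sum_m w_mF_m$ for a target probability vector $w$. Step $t$ of SGD uses the loss $\sum_m z_{t,m}F_m$.

We consider three classes of policies, all of which know $\pi$ and $w$.

- A **state-wise** policy sets $a_t=\alpha_{m_t}$ for fixed ratios $\alpha_m$. The sampling rule of SFedPO is of this type.
- A **causal** policy chooses $a_t$ from $m_1,\ldots,m_t$ and private randomness.
- A **clairvoyant** policy may use the entire state sequence. This class covers every oracle for the states.

### 3.2 Refresh Capacity

A pair $(\alpha,w)$ is *attainable* in a class if there are horizons $H\to\infty$ and policies in that class with
$$\frac1H\sum_{t=1}^H\mathbb Ea_t\to\alpha,\qquad \frac1H\sum_{t=1}^H\mathbb Ez_t\to w.$$
As in SFedPO, the budget $\alpha$ is a turnover rate to be met, not merely a cap. The *refresh capacity* is the supremum of the attainable $\alpha$ for the given $(\pi,w)$. For the three classes we denote it by $C_{\rm sw}\le C_{\rm on}\le C_{\rm off}$.

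## 4 Theoretical Analysis

We first compute the two smaller capacities. A *ranking* is a surjection $\phi$ from the states onto a set of *levels* $\{1,\ldots,K\}$. For a ranking, define
$$p_k=\pi\{m:\phi(m)=k\},\qquad u_k=p_1+\dots+p_k,\qquad c_k=u_1+\dots+u_k,\tag{2}$$
with $c_0=0$. Write $\langle w,c\rangle=\sum_m w_mc_{\phi(m)}$.

**Proposition 1.** *We have $C_{\rm sw}=\min_{m:w_m>0}\pi_m/w_m$, and*
$$C_{\rm on}=\max\Big\{\sum_{i,j}f_{ij}:\ 0\le f_{ij}\le w_i\pi_j,\ \sum_jf_{ij}=\sum_jf_{ji}\ \ \forall i\Big\}=\min_{\phi}\langle w,c\rangle.\tag{3}$$
*Every budget in $(0,C_{\rm on}]$ is causally attainable, and $C_{\rm on}\ge\sum_mw_m\pi_m$.*

The next proposition relates capacity to optimization error, for one client that participates in every round.

**Proposition 2.** *(i) There are convex, $1$-smooth losses $F_m$ with bounded gradients for which the following holds. Run SGD with exact gradients from a point of the simplex, with a constant step $\eta$ such that $\eta\to0$ and $\eta H\to\infty$. If the policies belong to one of the three classes and their budgets converge to a value above its capacity, then*
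$$\liminf_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\|\nabla F(x_t)\|^2>0.$$

*(ii) Suppose that the $F_m$ are smooth with bounded gradients, $F$ is bounded below, and the stochastic gradients are unbiased with bounded variance. For every budget in $(0,C_{\rm on}]$, some causal policy and step size make the same average $O(\log H/\sqrt H)$. The implied constant depends on the instance and the budget.*

*Proofs.* See Appendix A. □

We now state the main results. Let $L_n(x)=\sum_{k=0}^n\binom nk(-x)^k/k!$ be the Laguerre polynomial, and let $\xi_n$ be its smallest zero. Let $j_0=2.4048\ldots$ be the first positive zero of $J_0$.

**Theorem 1 (Exact value of foresight).** *For i.i.d. streams with $M\ge2$ states,*
$$\sup_{\pi,w}\frac{C_{\rm off}(\pi,w)}{C_{\rm on}(\pi,w)}=\frac1{\xi_{M-1}}.$$

*Proof.* See Appendix C. □

Since $n\xi_n\to j_0^2/4$ (Szegő, 1975), the ratio is asymptotic to $4M/j_0^2$. The next theorem shows that a large ratio requires an exponentially small causal capacity. Define
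$$\kappa=\max_{q>1}\frac{(1-1/q)^2}{\log q}=0.4072\ldots$$

**Theorem 2 (Arbitrarily many states).** *For i.i.d. streams, with the supremum taken over all finite $M$ and all $(\pi,w)$,*
$$\lim_{\varepsilon\downarrow0}\ \sup_{C_{\rm on}\le\varepsilon}\ \frac{C_{\rm off}}{C_{\rm on}\log(1/C_{\rm on})}=\frac{4\kappa}{j_0^2}=0.2816\ldots$$

*Proof.* See Appendix D. □

**Many clients.** Suppose that clients with independent streams attain pairs $(\alpha^{(n)},w^{(n)})$ using any oracle. By Theorem 1 and Proposition 1, local causal policies attain $(\xi_{M-1}\alpha^{(n)},w^{(n)})$. Under fixed aggregation weights, the aggregate mixture is unchanged.

**Other eviction rules.** The capacities $C_{\rm on}$ and $C_{\rm off}$ do not increase if a buffer of fixed size may choose which slots to overwrite. Following one uniformly random slot gives a policy of the form (1) with the same budget and mean mixture.

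## 5 The Extremal Policies

**Causal admission.** Take an optimal $f$ in (3). When the buffer holds state $i$ and state $j$ arrives, replace the whole buffer with probability $f_{ij}/(w_i\pi_j)$. This attains $C_{\rm on}$.

**Clairvoyant admission.** The dual form of (3) assigns a cost $c_k$ to each step spent holding level $k$. Suppose that each admission earns a reward $\lambda$. No causal policy makes a positive long-run profit when $\lambda\le1$. The value of foresight is determined by how small $\lambda$ can be while a clairvoyant policy still profits.

A clairvoyant client can admit expensive items just before a cheap item arrives, because it knows they will soon be overwritten. Each of these admissions creates the same opportunity for still more expensive items. When the levels have widely separated rates, the best profit at one level is the waiting time of an M/G/1 queue. The service time of that queue is the sojourn time of the queue for the next level. The reciprocal Laplace transforms obey a linear recursion, which produces the Laguerre polynomials.

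## 6 Examples

**The value of foresight.** Table 1 lists the constants of Theorem 1. The instances that approach them have state probabilities of very different orders.

Table 1: Worst-case ratio of clairvoyant to causal capacity.

| $M$ | 2 | 3 | 4 | 5 | 6 | 11 |
|---|---|---|---|---|---|---|
| $1/\xi_{M-1}$ | 1 | 1.707 | 2.405 | 3.100 | 3.794 | 7.257 |

**The value of feedback.** Let $\pi=(\epsilon^2,1-\epsilon^2)$ and $w=(\epsilon,1-\epsilon)$. Proposition 1 and Theorem 1 give
$$C_{\rm sw}=\epsilon,\qquad C_{\rm off}=C_{\rm on}\ge(1-\epsilon)(1-\epsilon^2).$$
Looking at the buffer raises the capacity from almost zero to almost one, and foresight adds nothing.

## 7 Conclusions

For i.i.d. states, we determined the largest factor by which predictions can increase the sampling budget of an unbiased buffer. The answer is exact for each number of states and asymptotically sharp in terms of the causal capacity. The results concern long-run mixtures and worst-case instances. Markovian states and a prescribed lookahead length remain open.

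## REFERENCES

A. Abels, E. Pitschmann, and D. Schmand. Prophet inequalities over time. *ACM Transactions on Economics and Computation*, 13(4), 2025.

D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Annals of Applied Probability*, 15(2), 2005.

Anonymous. SFedPO: Streaming federated learning with a prediction oracle under temporal shifts. Manuscript under review, n.d.

S. Asmussen. *Applied Probability and Queues*. Springer, 2nd edition, 2003.

J. Bierkens. Non-reversible Metropolis–Hastings. *Statistics and Computing*, 26, 2016.

Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov. Beyond aggregate drift: Optimal client-specific windows in federated learning. arXiv:2610.15543, 2026.

J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4), 2012.

W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 57, 1970.

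T. Hill and R. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 10(2), 1982.

K. Kessel, A. Saberi, A. Shameli, and D. Wajc. The stationary prophet inequality problem. arXiv:2107.10516, 2021.

U. Krengel and L. Sucheston. Semiamarts and finite values. *Bulletin of the AMS*, 83, 1977.

A. Manne. Linear programming and sequential decisions. *Management Science*, 6(3), 1960.

O. Marfoq, G. Neglia, L. Kameni, and R. Vidal. Federated learning for data streams. In *AISTATS*, 2023.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

H. Wang, J. Bian, and J. Xu. On the local cache update rules in streaming federated learning. *IEEE Internet of Things Journal*, 11(6), 2023.

Z. Zhao and B. Liang. Adaptive data admission and retention for streaming federated learning. arXiv:2607.23987, 2026.

# Appendix

## A Proofs of the Propositions

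**Reduction to a single item.** Given a policy, draw $A_t\in\{0,1\}$ with conditional mean $a_t$, using independent uniform variables. Let $I_0\sim z_0$. Set $I_t=m_t$ if $A_t=1$, and $I_t=I_{t-1}$ otherwise. Conditionally on the stream and the ratios, $I_t$ has law $z_t$. This preserves the budget, the mean mixture and causality. In upper bounds we may therefore assume that the buffer holds one item.

### A.1 Proof of Proposition 1

A state-wise policy with budget $\alpha>0$ satisfies $\mathbb Ez_{t,m}=(1-\alpha)\mathbb Ez_{t-1,m}+\pi_m\alpha_m$. Its limiting mixture is $(\pi_m\alpha_m/\alpha)_m$, which gives the formula for $C_{\rm sw}$.

For a causal policy, put
$$f^H_{ij}=\frac1H\sum_{t=1}^H\mathbb P(I_{t-1}=i,\ m_t=j,\ A_t=1).$$
The state $m_t$ is independent of $I_{t-1}$. The numbers of entries to and exits from any state differ by at most one. Hence every limit point of $f^H$ is feasible in (3), and its total mass is the budget.

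Conversely, take an optimal $f$ and use the causal rule of Section 5. While the held state is outside the support of $w$, admit everything. The resulting Markov chain enters this support, stays there, and has $w$ as a stationary law.

For distinct $i,j$ in the support we have $f_{ij}+f_{ji}>0$, since otherwise both could be increased. Every positive arc of a circulation lies on a positive cycle, so the chain is irreducible on the support. It has self-loops, so it converges geometrically to $w$. Scaling $f$ down gives every smaller positive budget. The diagonal choice $f_{ii}=w_i\pi_i$ gives the stated lower bound.

By linear programming duality, the maximum in (3) equals
$$\min_{\phi\in\mathbb R^M}\sum_{i,j}w_i\pi_j(1+\phi_i-\phi_j)_+.$$
Replace each $\phi_i$ by $\lfloor\phi_i+U\rfloor$, with one uniform $U\in[0,1]$. Each difference is rounded without bias to an adjacent integer, and $(1+x)_+$ is affine between integers. The expected objective is unchanged, so an integer minimizer exists. Closing gaps between its values does not increase the objective, so we may take it to be a ranking. Finally, $\sum_lp_l(1+k-l)_+=c_k$. □

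### A.2 Proof of Proposition 2

(i) Let $F_m(x)=h(x)-\langle\mathbf e_m,x\rangle$, where $h$ is the Huber function with $\nabla h(x)=x/\max(1,\|x\|)$. For $\eta\le1$, the iterates satisfy $x_t=(1-\eta)x_{t-1}+\eta z_t$. They stay in the simplex, where $\nabla F(x)=x-w$. Hence
$$\frac1H\sum_{t<H}\nabla F(x_t)=\frac1H\sum_{t=1}^Hz_t-w-\frac{x_H-x_0}{\eta H}.$$
If the limit inferior were zero, Jensen's inequality would show that the mean mixture tends to $w$ along a subsequence. The limiting budget would then be attainable, a contradiction.

(ii) We apply the standard mixing argument (Duchi et al., 2012) to the chain from A.1. The functions $\psi_m=\langle\nabla F,\nabla F_m-\nabla F\rangle$ are bounded and Lipschitz, and $\sum_mw_m\psi_m=0$. Choose $r=O(\log H)$ so that the chain is within $1/H$ of $w$ after $r$ steps. For $t>r$,
$$\mathbb E\psi_{I_t}(x_{t-1})=\mathbb E\psi_{I_t}(x_{t-r})+O(\eta r)=O(1/H+\eta r).$$
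Summing the descent inequality bounds the average squared gradient by $O(1/(\eta H)+\eta r+r/H)$. Take $\eta=H^{-1/2}$. □

## B Notations and Technical Lemmas

### B.1 Notations

Fix a ranking. On $(0,\infty)$, place independent Poisson processes, one of rate $p_k$ for each level $k$. The coordinate measures time *backward* from a reference instant. Give the points i.i.d. nonnegative rewards distributed as $S$.

Let $B$ be a set of levels, and let $b<\min_{k\in B}c_k$. A *$B$-chain* is a finite sequence of points $s_1<\dots<s_r$ with levels $k_j\in B$ and rewards $R_j$. With $s_0=0$, its *profit over the base $b$* is
$$\sum_{j=1}^r\big[R_j-(c_{k_j}-b)(s_j-s_{j-1})\big].$$
We call $(s_{j-1},s_j]$ the *holding interval* of $s_j$. Let $Z_{B,b}(S)$ be the supremum of the profits, including the zero profit of the empty chain. Define a map on distributions, and its *load*, by
$$T_{B,b}S=S+Z_{B,b}(S)\quad\text{(independent summands)},\qquad \rho(B,b)=\sum_{k\in B}\frac{p_k}{c_k-b}.$$
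The rescaled positions $(c_k-b)s$ form a Poisson process of rate $\rho(B,b)$. We use three variants of the map.

- $T^{(1)}_{B,b}$ allows only chains with at most one point.
- $T^\ell_B$ has base $0$ and allows only points with $c_ks\le\ell$.
- $Q_\rho$ is $T_{B,b}$ when $B$ is a single level of load $\rho$.

All these maps are increasing in the stochastic order $\le_{\rm st}$. Dividing rewards and costs by $\lambda$ divides profits by $\lambda$ and multiplies loads by $\lambda$.

For a single-item policy on $H$ steps, define
$$\Pi=\lambda\sum_{t=1}^HA_t-\sum_{t=t_1}^Hc_{\phi(I_t)},$$
where $t_1$ is the first admission, and $\Pi=0$ if there is none. Along policies attaining $(\alpha,w)$,
$$\lambda\alpha-\langle w,c\rangle\le\liminf\mathbb E\Pi/H.\tag{4}$$

### B.2 Lemmas

**Lemma 1 (Passing to continuous time).** *Suppose that a clairvoyant policy admits only levels in the disjoint union $B_0\cup B$. Let $u=\sum_{k\in B_0}p_k$. Then $\mathbb E\Pi\le(1+uH)\,\mathbb E[T_{B,0}\lambda]$.*

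*Proof.* Give the steps independent unit exponential durations $E_t$, independent of the stream and the policy. Place arrival $t$ at $E_t+\dots+E_H$. These are the first $H$ points of the marked Poisson process. The admissions form a chain whose profit has mean $\mathbb E\Pi$.

Make the levels in $B_0$ free to hold, and add to the chain all their points among the first $H$. The profit does not decrease. The chain now splits into $B$-chains, each starting at $0$ or at a $B_0$-point. Beyond each such point the process is a fresh Poisson process. Thus the expected profit is at most $\mathbb EZ+uH(\lambda+\mathbb EZ)$, where $Z=Z_{B,0}(\lambda)$. □

**Lemma 2 (Splitting the levels).** *Let $B_1,\ldots,B_n$ be adjacent intervals of levels in increasing order, with union $B$. Put $b_i=c_{\min B_i-1}$. Then*
$$T_{B,0}\lambda\le_{\rm st}T_{B,b_1}\lambda\le_{\rm st}T_{B_1,b_1}\cdots T_{B_n,b_n}\lambda.$$

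*Proof.* The first inequality holds because $b_1\ge0$. For the second, let $B'=B\setminus B_1$. By induction and monotonicity, it suffices to prove that $T_{B,b_1}\lambda\le_{\rm st}T_{B_1,b_1}T_{B',b_2}\lambda$.

Let $y_1<y_2<\cdots$ be the $B_1$-points, and put $y_0=0$. Take independent copies $\mathcal P_0,\mathcal P_1,\ldots$ of the $B'$-process on the *whole* half-line. Build the actual $B'$-process on $(y_i,y_{i+1})$ from the initial part of $\mathcal P_i$. Let $X_i$ be the supremum of the profits over the base $b_2$ in all of $\mathcal P_i$. The $X_i$ are i.i.d. and independent of the $B_1$-process.

Consider any $B$-chain. If a $B_1$-point lies in the holding interval of a $B'$-point, adding it earns $\lambda$ and lowers the cost. We may therefore assume that there is no such point. Each maximal run of $B'$-points then lies in some $(y_i,y_{i+1})$, where $i=0$ or $y_i$ belongs to the chain.

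Delete these runs. The time of a deleted run passes to the next $B_1$-point of the chain, if there is one, and that point has cost at most $b_2$. So deleting the run loses at most its profit over the base $b_2$, which is at most $X_i$.

The original profit is therefore at most $X_0$ plus the profit of a $B_1$-chain in which $y_i$ has reward $\lambda+X_i$. Take the supremum and add $\lambda$. □

**Lemma 3 (Solving the cascade).** *Let $S_0=\lambda$ and $S_j=Q_{\rho_j}S_{j-1}$. With $e_k$ the elementary symmetric polynomials, put*
$$g_{j,r}=\sum_{k=0}^j(-1)^ke_k(\rho_1,\ldots,\rho_j)\frac{\lambda^{k+r}}{(k+r)!},\qquad G_j(s)=\sum_{r\ge0}g_{j,r}s^r.$$
*If $g_{1,0},\ldots,g_{j,0}>0$, then for $s\ge0$,*
$$\mathbb Ee^{-sS_j}=\frac{g_{j,0}}{G_j(s)},\qquad \mathbb ES_j=\frac{g_{j,1}}{g_{j,0}},\qquad 1-\rho_{j+1}\mathbb ES_j=\frac{g_{j+1,0}}{g_{j,0}}.\tag{5}$$
*When all loads equal one, $g_{j,0}=L_j(\lambda)$.*

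*Proof.* With a single level, a chain should contain every point before its last one. Hence $Z=\sup_{r\ge0}(R_1+\dots+R_r-x_r)$, where $x_0=0$ and $x_1,x_2,\ldots$ is a Poisson process of rate $\rho$. This is the stationary M/G/1 waiting time. If $\rho\mathbb ES<1$, the Pollaczek–Khinchine formula (Asmussen, 2003) states that
$$\mathbb Ee^{-sZ}=\frac{(1-\rho\mathbb ES)s}{s-\rho+\rho\mathbb Ee^{-sS}},\qquad s>0.$$

The definition of $g$ gives $g_{j+1,r}=g_{j,r}-\rho_{j+1}g_{j,r+1}$. Thus the first identity in (5) implies the other two. It holds for $j=0$, since $G_0(s)=e^{\lambda s}$.

Suppose that it holds for $j$ and that $g_{j+1,0}>0$. Then $\rho_{j+1}\mathbb ES_j<1$, and
$$\mathbb Ee^{-sS_{j+1}}=\frac{g_{j+1,0}\,s}{sG_j(s)-\rho_{j+1}(G_j(s)-g_{j,0})}=\frac{g_{j+1,0}}{G_{j+1}(s)}.$$
The last claim follows from $e_k(1,\ldots,1)=\binom jk$. □

The next lemma turns a cascade back into a policy in discrete time.

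**Lemma 4 (Realizing a cascade).** *Let $B_0=\{1\},B_1,\ldots,B_n$ be nonempty sets of levels in increasing order, with $n\ge1$ and $\rho(B_i,0)\le\rho$ for $i\ge1$. Suppose that $\sigma\le1$ satisfies*
$$c_{\max B_n}\le\sigma,\qquad c_{\max B_{i-1}}\le\sigma c_{\min B_i}\quad(1\le i\le n).$$
*For $\ell\ge1$ and $\lambda>0$, put*
$$S^*=T^\ell_{B_1}\cdots T^\ell_{B_n}\lambda,\qquad \delta=5n^2\ell(1+2\ell\rho)^n\sigma.$$
*If $\mathbb E\min(S^*,D)>1+D\delta$ for some $D>0$, then some target $w$ satisfies $C_{\rm off}\ge C_{\rm on}/(\lambda+\sigma)$.*

*Proof.* Put $h_i=\sum_{j\ge i}\lceil\ell/c_{\min B_j}\rceil$, $h_{n+1}=0$ and $\nu=2\ell\rho$. Write $p(B)=\sum_{k\in B}p_k$. Since $p(B)\le c_{\max B}$ and $h_i\le2n\ell/c_{\min B_i}$ for $i\le n$,
$$p(B_i)\,h_{i+1}\le2n\ell\sigma\qquad(0\le i\le n).\tag{6}$$

Place i.i.d. states at the integer positions $1,\ldots,h_i$. Let $Y_i$ be the best profit of a chain on these positions with levels in $B_i\cup\dots\cup B_n$, base $0$ and reward $\lambda+\sigma$. Put $Y_{n+1}=0$.

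**Coupling.** We construct couplings such that $\lambda+Y_i\ge T^\ell_{B_i}\cdots T^\ell_{B_n}\lambda$, except with probability $\delta_i$. We start from $\delta_{n+1}=0$ and proceed downward.

Take an i.i.d. state sequence $\omega$. Call position $s$ *eligible* if its level $k$ lies in $B_i$ and $s\le\lceil\ell/c_k\rceil$. The expected number of eligible positions is at most $\nu$.

Read $\omega$ in increasing order. After position $0$, and after each eligible position that has not been overwritten, overwrite the next $h_{i+1}$ positions by a fresh i.i.d. window. Whether a position is overwritten depends only on earlier positions, so the resulting sequence is i.i.d. We exclude three events.

1. Two eligible positions of $\omega$, or one and $0$, are within distance $h_{i+1}$. By (6), this has probability at most $(1+\nu)2n\ell\sigma$.
2. The marked eligible positions differ from the Poisson points of levels $k\in B_i$ in $(0,\lceil\ell/c_k\rceil]$, rounded up. Each position is eligible with some probability $q_s\le\sigma$. Bernoulli and Poisson variables of mean $q_s$ can be coupled with error at most $q_s^2$. So this event has probability at most $\nu\sigma$.
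3. The inductive coupling, applied independently to each window, fails in a window that is used. This has probability at most $(1+\nu)\delta_{i+1}$.

Use the coupled copies of $T^\ell_{B_{i+1}}\cdots T^\ell_{B_n}\lambda$ as the rewards of the Poisson points. The copy for the window at $0$ serves as the independent summand. Outside the three events, take the optimal truncated Poisson chain and round it up. Then attach the optimal chains in the windows after its points and after $0$.

Rounding costs at most $\sigma$ per point, which the extra reward covers. Attaching chains only shortens the holding intervals of the $B_i$-points. This proves the required domination, with
$$\delta_i\le(1+\nu)(\delta_{i+1}+3n\ell\sigma).$$
Hence $\delta_1\le3n^2\ell(1+\nu)^n\sigma$.

**The policy.** Admit every arrival of level $1$. If the preceding $h_1$ steps contain no such arrival, also admit the best chain in those steps. The windows used in this way are disjoint. By (6), a window is discarded with probability at most $2n\ell\sigma$.

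Thus each level-$1$ arrival after step $h_1$, together with its chain, earns at least $\mathbb E\min(S^*,D)-D\delta$ in expectation. After the first such arrival, every step outside the chains costs $c_1=p_1$. Any limit point $(\alpha,w)$ of this policy therefore satisfies
$$(\lambda+\sigma)\alpha-\langle w,c\rangle\ge p_1\big(\mathbb E\min(S^*,D)-D\delta-1\big)>0.$$
Since $\alpha\le C_{\rm off}$ and $\langle w,c\rangle\ge C_{\rm on}$, the lemma follows. □

## C Proof of Theorem 1

The zeros of the Laguerre polynomials are positive and simple, and those of consecutive polynomials interlace (Szegő, 1975). Also $L_n(0)=1$. In particular, $1=\xi_1>\xi_2>\cdots$.

**Upper bound.** Choose a ranking with $\langle w,c\rangle=C_{\rm on}$. It has $K\le M$ levels. Fix $0<\lambda<\xi_{M-1}$.

Cancel all admissions of level $K$. Each one earned $\lambda<1$ and was held for at least one step. After cancellation, those steps are either uncharged or charged at most $c_{K-1}=c_K-1$. So $\Pi$ does not decrease.

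The remaining admissions lie in $B=\{1,\ldots,K-1\}$. Split $B$ into single levels in Lemma 2. Their loads are $p_k/(c_k-c_{k-1})=p_k/u_k\le1$. Since $Q_\rho$ increases with $\rho$,
$$T_{B,0}\lambda\le_{\rm st}Q_1^{K-1}\lambda.$$
We have $L_j(\lambda)>0$ for all $j\le M-1$, so the right side has finite mean by Lemma 3.

Lemma 1 with $B_0=\emptyset$ now bounds $\mathbb E\Pi$ uniformly over horizons and policies. By (4), $\lambda C_{\rm off}\le C_{\rm on}$. Let $\lambda\uparrow\xi_{M-1}$.

**Lower bound.** For $M=2$, use $C_{\rm off}\ge C_{\rm on}$. Otherwise, put $n=M-2$ and fix $\lambda\in(\xi_{n+1},\xi_n)$. Interlacing gives $L_1(\lambda),\ldots,L_n(\lambda)>0>L_{n+1}(\lambda)$. By (5),
$$\mathbb E[Q_1^n\lambda]=1-\frac{L_{n+1}(\lambda)}{L_n(\lambda)}>1.$$
By continuity in (5), $\mathbb E[Q_{\rho_0}^n\lambda]>1$ for some $\rho_0<1$. Let $Q_\rho^\ell$ be $Q_\rho$ restricted to rescaled positions in $(0,\ell]$. By monotone convergence, there are finite $\ell\ge1$ and $D$ with
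$$\mathbb E\min\big((Q^\ell_{\rho_0})^n\lambda,\,D\big)>1.$$

Set $\pi_k=\epsilon^{M-k}$ for $k<M$, and give state $M$ the remaining mass. Use the ranking $\phi(k)=k$ and the sets $B_i=\{i+1\}$ for $1\le i\le n$. For $k<M$ we have $c_k=p_k(1+O(\epsilon))$. So the loads lie in $[\rho_0,1]$ for small $\epsilon$, and we may take $\sigma=O(\epsilon)$ in Lemma 4.

Then $S^*\ge_{\rm st}(Q^\ell_{\rho_0})^n\lambda$ and $\delta\to0$. For small $\epsilon$, Lemma 4 gives a target with ratio at least $1/(\lambda+\sigma)$. Let $\epsilon\downarrow0$, and then let $\lambda\downarrow\xi_{M-1}$. □

## D Proof of Theorem 2

Put
$$J(\tau)=J_0(2\sqrt\tau)=\sum_{k\ge0}\frac{(-\tau)^k}{(k!)^2}.$$
Its first positive zero is $\tau_*=j_0^2/4>1$. We must show that the limit in Theorem 2 is $\kappa/\tau_*$.

### D.1 Cascades with Small Loads

**Lemma 5.** *Consider a sequence of cascades $S_0=1$, $S_j=T_jS_{j-1}$ for $j\le n$. Each $T_j$ has the form $T_{B,b}$ or $T^{(1)}_{B,b}$, with arbitrary positive rates and net costs, and has load $\rho_j$. If $\max_j\rho_j\to0$ and $\sum_j\rho_j\to\tau\in[0,\tau_*)$, then*
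$$\mathbb ES_n\to-J'(\tau)/J(\tau).$$

*Proof.* **The reference cascade.** Let $\tilde S_0=1$, $\tilde S_j=Q_{\rho_j}\tilde S_{j-1}$ and $\tau_j=\rho_1+\dots+\rho_j$. Counting tuples with a repeated index gives, for $k\ge2$,
$$0\le\tau_j^k-k!\,e_k(\rho_1,\ldots,\rho_j)\le\binom k2\tau_j^{k-2}\sum_i\rho_i^2.$$
Therefore, uniformly in $j$,
$$g_{j,0}=J(\tau_j)+o(1),\qquad g_{j,1}=-J'(\tau_j)+o(1),\qquad |g_{j,r}|\le e^{\tau_j}/r!.$$
The $g_{j,0}$ are eventually bounded below by a positive constant. Lemma 3 then gives $\mathbb E\tilde S_n\to-J'(\tau)/J(\tau)$.

There is also a fixed $\theta>0$ such that $|G_j(s)-g_{j,0}|\le g_{j,0}/2$ for $|s|\le2\theta$. So the transform in (5) extends analytically to this disc, with modulus at most $2$. The Laplace transform of a positive measure is singular at its abscissa of convergence. Hence $\mathbb Ee^{\theta\tilde S_j}\le2$ for all $j$.

**One step.** For a power series $f=\sum_rf_rs^r$, define
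$$\|f\|=\sum_r|f_r|\theta^r,\qquad \mathcal Rf=(f-f_0-f_1s)/s.$$
The norm is submultiplicative, and $\|\mathcal Rf\|\le\|f\|/\theta$. Write $\Phi_S(s)=\mathbb Ee^{sS}$, and let $\preceq$ denote coefficientwise order.

Consider one map of load $\rho\le\theta/6$, with a reward satisfying $\|\Phi_S\|\le3$. Let $Z_r$ be the best profit using at most $r$ points, so that $Z_0=0$ and $Z_r\uparrow Z_\infty$.

For $x\ge0$, the number of one-point chains with profit above $x$ is Poisson with mean $\rho\mathbb E(S-x)_+$. Thus
$$\mathbb P(Z_1>x)=1-e^{-\rho\mathbb E(S-x)_+}\ge(1-\rho\mathbb ES)\,\rho\,\mathbb E(S-x)_+.\tag{7}$$
For an upper bound, sum over the possible first points of a chain. The process beyond such a point is an independent copy, so
$$\mathbb P(Z_{r+1}>x)\le\rho\,\mathbb E(S+Z_r-x)_+,\tag{8}$$
with $S$ and $Z_r$ independent.

Integrate (7) and (8) against $kx^{k-1}\,dx$ for each $k\ge1$. Since $\int_0^\infty kx^{k-1}(y-x)_+\,dx=y^{k+1}/(k+1)$, we obtain
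$$(1-\rho\mathbb ES)\rho\,\mathcal R\Phi_S\preceq\Phi_{Z_1}-1,\qquad \Phi_{Z_{r+1}}-1\preceq\rho\,\mathcal R(\Phi_S\Phi_{Z_r}).$$
Induction gives $\|\Phi_{Z_r}-1\|\le6\rho/\theta\le1$. Monotone convergence extends these bounds to $r=\infty$.

For $Z\in\{Z_1,Z_\infty\}$, it follows that
$$-\rho^2(\mathbb ES)\,\mathcal R\Phi_S\preceq\Phi_Z-1-\rho\mathcal R\Phi_S\preceq\rho\,\mathcal R\big(\Phi_S(\Phi_{Z_\infty}-1)\big).$$
The outer terms have norms at most $9\rho^2/\theta^2$ and $18\rho^2/\theta^2$. So every map $T$ under consideration, including $Q_\rho$, satisfies
$$\|\Phi_{TS}-\Phi_S-\rho\,\Phi_S\mathcal R\Phi_S\|\le81\rho^2/\theta^2.$$

**Accumulating the errors.** The map $f\mapsto f\mathcal Rf$ is $(6/\theta)$-Lipschitz on $\{\|f\|\le3\}$. Put $\Delta_j=\|\Phi_{S_j}-\Phi_{\tilde S_j}\|$. As long as $\Delta_{j-1}\le1$,
$$\Delta_j\le(1+6\rho_j/\theta)\Delta_{j-1}+162\rho_j^2/\theta^2.$$
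Since $\Delta_0=0$ and $\sum_j\rho_j^2\to0$, induction gives $\max_j\Delta_j=O(\sum_j\rho_j^2)\to0$. Finally, $|\mathbb ES_n-\mathbb E\tilde S_n|\le\Delta_n/\theta$. □

### D.2 Upper Bound

**Lemma 6.** *For any ranking and any interval of levels $B=\{s,\ldots,t\}$,*
$$\rho(B,c_{s-1})\le2+\kappa\log(u_t/u_s).$$

*Proof.* Put $d_k=c_k-c_{s-1}$, so that $d_{s-1}=0$ and $d_s=u_s$. Let $v$ be the last level in $B$ with $d_v\le u_t$. Level $s$ contributes at most $1$ to the load. The levels above $v$ contribute at most $\sum_{k\le t}p_k/u_t=1$.

For $s<k\le v$, definition (2) gives $p_k=d_k-2d_{k-1}+d_{k-2}$. Put $r_k=d_{k-1}/d_k$. Using $r_s=0$ and $2r_kr_{k-1}\le r_k^2+r_{k-1}^2$, we get
$$\sum_{k=s+1}^v\frac{p_k}{d_k}=\sum_{k=s+1}^v(1-2r_k+r_kr_{k-1})\le\sum_{k=s+1}^v(1-r_k)^2\le\kappa\sum_{k=s+1}^v\log\frac1{r_k}.$$
The last sum equals $\log(d_v/d_s)\le\log(u_t/u_s)$. □

Take any sequence of instances with $a=C_{\rm on}\to0$, each with an optimal ranking. Put $\Lambda=\log(1/a)$ and $n=\lceil\sqrt\Lambda\rceil$. Partition the levels into
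$$B_0=\{k:u_k\le a\},\qquad B_i=\{k:a^{1-(i-1)/n}<u_k\le a^{1-i/n}\}\quad(1\le i\le n).$$
Discard the empty sets among $B_1,\ldots,B_n$, and let $B$ be the union of the rest. By Lemma 6, each load in Lemma 2 is at most $2+\kappa\Lambda/n$.

Fix $0<\tau<\tau_*$ and set $\lambda=\tau/(\kappa\Lambda)$. After rewards and costs are divided by $\lambda$, the largest load tends to zero and the total load is at most $\tau+o(1)$. Lemmas 2 and 5, applied along subsequences on which the total load converges, give $\mathbb E[T_{B,0}\lambda]=O(\lambda)$.

The set $B_0$ has probability at most $a$. Lemma 1 and (4) therefore yield $\lambda C_{\rm off}\le a+O(\lambda a)$. That is,
$$C_{\rm off}\le\frac\kappa\tau\,a\log\frac1a+O(a).$$
Divide by $a\log(1/a)$, let $a\to0$, and then let $\tau\uparrow\tau_*$.

### D.3 Lower Bound

**The instance.** Let $q$ attain the maximum defining $\kappa$, and fix $\tau>\tau_*$. For large $n$, put $K=1+n(n^3+n^4)$ and
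$$\pi_k=q^{\,k-K-n^3}\qquad(1\le k\le K).$$
State $K+1$ receives the remaining mass. Use the ranking $\phi(k)=k$. Divide the levels $2,\ldots,K$ into $n$ consecutive stretches. The $i$-th stretch consists of $n^3$ unused levels followed by a set $B_i$ of $n^4$ levels.

For $k\le K$ we have $c_k=p_k\sum_{j=0}^{k-1}(j+1)q^{-j}$. Hence, uniformly in $i$,
$$\rho(B_i,0)=(1+o(1))\,n^4(1-1/q)^2=(1+o(1))\,n^4\kappa\log q.$$
In Lemma 4, take
$$\lambda=\frac{\tau}{n^5\kappa\log q},\qquad \ell=D=2^n,\qquad \rho=n^4,\qquad \sigma=O(q^{-n^3}).$$
Then $D\delta\le e^{O(n^2)}q^{-n^3}\to0$ and $\sigma=o(\lambda)$. We next show that $\mathbb E\min(S^*,D)\to\infty$.

**Growth of the cascade.** Starting from $\lambda$, apply $T^{(1)}_{B_n,0},\ldots,T^{(1)}_{B_1,0}$ in turn. After $j$ maps, the variable is at most $2^j\lambda\le\ell$. Points with $c_ks>\ell$ are therefore never useful. So the final variable is stochastically dominated by $\min(S^*,D)$.

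Write $\lambda\mu_j$ for the mean after $j$ maps. The rescaled loads are $\rho_j=(1+o(1))\tau/n$, which exceed $1/n$ for large $n$. The equality in (7) and Jensen's inequality give
$$\mu_j\ge\mu_{j-1}+\int_0^{\mu_{j-1}}(1-e^{-y/n})\,dy\ge\mu_{j-1}\Big(1+\tfrac13\min\{1,\mu_{j-1}/n\}\Big).\tag{9}$$
The second inequality holds because $v\mapsto\int_0^1(1-e^{-vy})\,dy$ is concave and increasing, vanishes at $0$, and equals $1/e$ at $1$.

Put $\zeta=(1-\tau_*/\tau)/3>0$. Since $\log J\to-\infty$ at $\tau_*$, we can choose $\tau'<\tau_*$ with $-J'(\tau')/J(\tau')>4/\zeta$. For large $n$, the mean grows in three stages.

1. After $\lfloor n\tau'/\tau\rfloor$ maps, Lemma 5 gives $\mu_j>4/\zeta$. At least $3\zeta n$ maps remain.
2. While $\mu_{j-1}\le n$, inequality (9) gives $1/\mu_j\le1/\mu_{j-1}-1/(4n)$. So $\mu_j$ exceeds $n$ within $\lceil\zeta n\rceil$ further maps.
3. At least $\zeta n$ maps still remain, and each multiplies the mean by at least $4/3$.

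Therefore $\mathbb E\min(S^*,D)\ge\lambda(4/3)^{\zeta n}\to\infty$.

**Conclusion.** For large $n$, Lemma 4 gives a target with $C_{\rm off}/C_{\rm on}\ge1/(\lambda+\sigma)$. Since $C_{\rm off}\le1$, we have $C_{\rm on}\to0$. Proposition 1 also gives $C_{\rm on}\ge\pi_1$, so $\log(1/C_{\rm on})\le(1+o(1))\,n^5\log q$. Consequently,
$$\frac{C_{\rm off}}{C_{\rm on}\log(1/C_{\rm on})}\ge\frac{1-o(1)}{\lambda n^5\log q}=\frac\kappa\tau-o(1).$$
Letting $\tau\downarrow\tau_*$ completes the proof. □
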